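\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ground}{\Omega}
\newcommand{\independence}{\mathcal{I}}
\newcommand{\sol}{A^\mathrm{sol}}
\newcommand{\opt}{A^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Tight Bounds for Resilient Submodular Maximization\\
with an Unknown Number of Removals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In resilient submodular maximization, a planner picks a feasible set, an
attacker deletes up to $\alpha$ of its elements, and the planner receives the
value of what is left.
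The usual algorithms take the budget $\alpha$ as input and use it to decide how
much of the solution to spend on
protection~\citep{orlin,bogunovic,tzoumas}.
\citet{corah} showed that, on any matroid, the \emph{myopic} rule of ranking
elements by their individual values attains a fraction $1-\nu$ of the optimum,
where $\nu$ is the curvature.
That rule never looks at $\alpha$, so a single output carries the guarantee
against every budget at once.
This note asks how good such a simultaneous guarantee can be.

Throughout, $f:2^\ground\to\mathbb{R}$ is normalized, monotonic, submodular and
not identically zero, and $(\ground,\independence)$ is a matroid of rank
$k\geq1$.
We write $f(e)$ for $f(\{e\})$ and $f(S\mid T)$ for $f(S\cup T)-f(T)$.

\begin{definition}[Curvature]
  The curvature $\nu$ is the least number in $[0,1]$ such that
  $f(e\mid\ground\setminus\{e\})\geq(1-\nu)f(e)$ for all $e\in\ground$.
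\end{definition}

\begin{problem}[Unknown number of removals]
  \label{problem:universal}
  For $0\leq\alpha\leq k$, let
  \begin{align*}
    f_\alpha(A)=\min_{B\subseteq A,\ |B|\leq\alpha}f(A\setminus B),
    \qquad
    f^\star_\alpha=\max_{A\in\independence}f_\alpha(A).
  \end{align*}
  A set $A\in\independence$ is \emph{$\rho$-universal} if
  $f_\alpha(A)\geq\rho f^\star_\alpha$ for all $\alpha$.
  A random set $A\in\independence$ is $\rho$-universal if
  $\E f_\alpha(A)\geq\rho f^\star_\alpha$ for all $\alpha$.
  Determine the largest $\rho$ that can be guaranteed.\footnote{%
    In the random case the budget is fixed before the draw, but the attacker
    sees the realized set before choosing what to remove.}
\end{problem}

\noindent
Put $K=\min\{k,\,1/(1-\nu)\}$.
Curvature and monotonicity give
\begin{align}
  \sum_{e\in S}f(e)\leq Kf(S)\qquad\text{for all }S\in\independence,
  \label{eq:K}
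\end{align}
and with this inequality the proof in~\citep{corah} shows that the myopic
solution is $1/K$-universal.
We know of no better earlier guarantee.
We prove three results.
\begin{enumerate}
  \item \emph{In terms of curvature, the myopic rule is optimal.}
    For every $\nu$, the best deterministic guarantee over all ranks is exactly
    $1-\nu$.
  \item \emph{In terms of rank, the best deterministic guarantee is
    $\Theta(1/\sqrt{k})$.}
    A polynomial-time algorithm attains it on every matroid.
  \item \emph{Randomization helps exponentially.}
    For every $k\geq2$ and every $\nu$, the best randomized guarantee is
    $\Theta(1/\log(2K))$, with absolute constants.
\end{enumerate}
The impossibility statements hold for a cardinality constraint and with
unlimited computation.
The positive half of the third result is an existence theorem.

When $\alpha$ is known and small, constant factors are available under a
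cardinality constraint~\citep{orlin,bogunovic}.
For general matroids and known $\alpha$, the curvature-free bound of
\citet{tzoumas} is of order $1/k$ at the worst $\alpha$.
\citet{zhou} give a distributed strategy for an unknown number of attacks, which
aims at good average performance over the possible budgets.
\citet{alghouass} obtain guarantees for all budgets at once in robust makespan
scheduling.

The closest analogue of Prob.~\ref{problem:universal} is the cardinality
robustness of \citet{hassin}.
There the objective is modular and an unknown number of the \emph{best} elements
survive, so matroids incur no loss at all.
For more general set systems, square-root deterministic bounds~\citep{kakimura}
and gains from randomization~\citep{matuschke,kobayashi} are known.
We use the familiar device of a randomly shifted geometric grid, as do
\citet{matuschke}.

\section{Approach}

The myopic rule works because curvature makes each element keep part of its
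value in any company.
We look for sets that have this property even when $f$ as a whole does not.

\begin{definition}[Spread set]
  Let $\lambda>0$ and $0<v\leq\infty$.
  An independent set $I$ is \emph{$(\lambda,v)$-spread} if
  $f(S)\geq\min\{\lambda|S|,v\}$ for all $S\subseteq I$.
  If $v=\infty$, we say that $I$ is \emph{$\lambda$-spread}.
\end{definition}

Different budgets call for different spread sets, which we combine as follows.
Given independent sets $J_1,\dots,J_N$, put $A^{(N+1)}=\emptyset$.
For $i=N,\dots,1$, extend $A^{(i+1)}$ to a maximal independent subset $A^{(i)}$
of $J_i\cup\dots\cup J_N$.
Finally extend $A^{(1)}$ to a basis, called the \emph{stack} of
$J_1,\dots,J_N$.
By construction,
\begin{align}
  |A^{(i)}|\geq|J_i|,\qquad A^{(i)}\setminus A^{(i+1)}\subseteq J_i.
  \label{eq:stack}
\end{align}

Algorithm~\ref{alg:universal} scans the budgets from largest to smallest.
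With $R=\lceil\sqrt k\rceil$, it has two ways to secure a value of order $u$
against $\alpha$ removals.
A \emph{heavy} set leaves one survivor of value at least $u$.
A \emph{long} set leaves $R$ survivors with spread of order $u/R$.
A floor $s$ on individual values keeps later sets from undoing the work of
earlier heavy sets.
We write $\ground(t)=\{e\in\ground:f(e)\geq t\}$.

\begin{algorithm}[ht]
  \caption{Universal maximization}\label{alg:universal}
  \begin{algorithmic}[1]
    \State $\mathcal U\gets\{2^pf(e)/(4R):f(e)>0,\
      p=0,\dots,\lfloor\log_2k\rfloor\}$
    \State $s\gets0$, \ $N\gets0$, \ $V_k\gets0$
    \For{$\alpha=k-1,\dots,0$}
      \ForAll{$u\in\mathcal U$ with $u\geq3V_{\alpha+1}$}
        \State call $\textsc{Spread}(\ground(u),\,u/R,\,\alpha+1)$
          \Comment{heavy}
        \State call $\textsc{Spread}(\ground(s),\,u/R,\,\alpha+R)$
          \Comment{long}
      \EndFor
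      \If{some call succeeded}
        \State take a successful call with the largest $u$, and let $J$ be its
          output
        \State $N\gets N+1$, \ $(J_N,u_N,\alpha_N)\gets(J,u,\alpha)$
        \State if that call was heavy, $s\gets u$
      \EndIf
      \State $V_\alpha\gets\max_{i\leq N}\,
        u_i\max\{1,(\alpha_i+1-\alpha)/R\}$
        \Comment{zero if $N=0$}
    \EndFor
    \State \Return the stack $\sol$ of $J_1,\dots,J_N$
  \end{algorithmic}
\end{algorithm}

The subroutine (Alg.~\ref{alg:spread}) works with \emph{labeled copies} of
elements.
Copies of one element are parallel in the matroid, and $f$ of a set of copies is
$f$ of the underlying set.
An independent set of copies is identified with its underlying set.
For a set $S$ of copies, $S_j$ denotes those with label $j$, and $S_{\geq j}$,
$S_{<j}$ and so on are defined likewise.
For $c>0$, let
\begin{align}
  g_c(S)&=\min_{T\subseteq S}\bigl(cf(T)+|S\setminus T|\bigr)\notag\\
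  &=\max\bigl\{z(S):z\in[0,1]^S,\ z(T)\leq cf(T)\text{ for all }
  T\subseteq S\bigr\},
  \label{eq:g}
\end{align}
where $z(T)=\sum_{e\in T}z_e$.
The second equality, and the fact that $g_c$ is normalized, monotonic and
submodular, are due to \citet{edmonds}.
Note that $g_c(S)\leq\min\{cf(S),|S|\}$.

\begin{algorithm}[ht]
  \caption{$\textsc{Spread}(\ground',\lambda,n)$}\label{alg:spread}
  \begin{algorithmic}[1]
    \State $g\gets g_{36/\lambda}$, \ $X\gets\emptyset$, \ $Z\gets\emptyset$
      \Comment{$Z$ records every copy ever inserted}
    \For{$2n$ iterations}
      \State $\ell(e)\gets\inf\{j\geq1:g(e'\mid Z_{\geq j})\geq1/2\}$ for
        $e\in\ground'$, with $e'$ a new copy of $e$
      \State among $e\in\ground'$ not spanned by $X$, choose one minimizing
        $\ell(e)$
      \State if there is none, or if $\ell(e)=\infty$, \textbf{fail}
        \label{line:stuck}
      \State insert a new copy of $e$, with label $\ell(e)$, into $X$ and $Z$
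      \While{some $j$ and $S\subseteq X_j$ have $g(S\mid Z_{>j})<|S|/4$}
        \label{line:clean}
        \State $X\gets X\setminus S$
      \EndWhile
      \State if $|X|=n$, \Return $X$
    \EndFor
    \State \textbf{fail}
  \end{algorithmic}
\end{algorithm}

Evaluating $g$ and testing the condition in line~\ref{line:clean} are both
unconstrained submodular minimizations, which take strongly polynomial
time~\citep{schrijver}.
Both algorithms therefore run in polynomial time given value and independence
oracles.

\section{Analysis}

The quantity $f_\alpha(A)$ is nondecreasing in $A$ and nonincreasing in
$\alpha$, so it suffices to consider bases.
For a basis $A$, it is the least value of a subset of size $k-\alpha$.
We will repeatedly use the following \emph{union rule}.
\begin{quote}
  If each $J_i$ is $(\lambda_i,v)$-spread and $\sum_i1/\lambda_i\leq1/\lambda$,
  then every independent subset of $\bigcup_iJ_i$ is $(\lambda,v)$-spread.
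\end{quote}
Indeed, if $f(S)<v$, then $|S\cap J_i|\leq f(S)/\lambda_i$ for each $i$, and we
sum over $i$.

\subsection{Limits on universal solutions}

\begin{theorem}[Upper bounds]
  \label{thm:upper}
  Let $\nu\in[0,1]$ and $k\geq2$.
  Each of the following holds for some instance with curvature $\nu$ and the
  constraint $|A|\leq k$.
  \begin{enumerate}
    \item[(a)] If $k\geq Nq^N$ for integers $N,q\geq2$, every $\rho$-universal
      set has $\rho\leq(1-\nu+\nu/q)^{1-1/N}$.
    \item[(b)] Every $\rho$-universal set has $\rho\leq\sqrt{1-\nu+\nu/k}$.
    \item[(c)] If $K\geq8$, every $\rho$-universal random set has
      $\rho\leq4/\lfloor\log_8K\rfloor$.
  \end{enumerate}
\end{theorem}

The bound in (a) tends to $1-\nu$ as $N,q\to\infty$, matching~\citep{corah}.
The bound in (b) is $1/\sqrt k$ at $\nu=1$.

\begin{proof}
  For (a) and (c), let $\ground$ consist of disjoint groups $G_1,\dots,G_N$ of
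  size $k$.
  For a parameter $d>0$, set
  \begin{align*}
    f(S)=\sum_{j=1}^Nd^j\Bigl((1-\nu)|S\cap G_j|
    +\nu\min\{|S\cap G_j|,q^j\}\Bigr).
  \end{align*}
  In both cases we will have $k\geq Nq^N$ and $k>q^N$.
  The latter makes the curvature exactly $\nu$.
  The former ensures that any basis $A$ has $q^N$ elements in some group $G_i$.
  With budget $k-q^j$, the attacker can leave only elements of that group,
  whereas the basis $G_j$ would retain the value $d^jq^j$.
  Hence
  \begin{align}
    \frac{f_{k-q^j}(A)}{f^\star_{k-q^j}}
    \leq d^{\,i-j}\bigl(1-\nu+\nu\min\{1,q^{i-j}\}\bigr),
    \qquad j=1,\dots,N.
    \label{eq:cycle}
  \end{align}

  For (a), put $\eta=1-\nu+\nu/q$ and $d=\eta^{1/N}$.
  The groups now defeat one another in a cycle.
  If $i<N$, then $j=i+1$ gives the ratio $\eta/d$.
  If $i=N$, then $j=1$ gives $d^{N-1}$.
  Both equal $\eta^{1-1/N}$.

  For (c), put $N=\lfloor\log_8K\rfloor$, $q=4$ and $d=1/2$, so that $k\geq8^N$
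  and $1-\nu\leq8^{-N}$.
  The right side of \eqref{eq:cycle} is $2^{j-i}$ for $j\leq i$ and at most
  $2\cdot2^{i-j}$ for $j>i$.
  Its sum over $j$ is at most $4$.
  For a random basis, one of the $N$ ratios therefore has expectation at most
  $4/N$.

  For (b), use two groups of size $k$, put $w=\sqrt{1-\nu+\nu/k}$, and let
  \begin{align*}
    f(S)=(1-\nu)|S\cap G_1|+\nu\min\{|S\cap G_1|,1\}+w|S\cap G_2|.
  \end{align*}
  A basis $A$ that meets $G_2$ has $f_{k-1}(A)\leq w$, while
  $f^\star_{k-1}\geq1$.
  The only other basis is $G_1$, and $f_0(G_1)=kw^2$, while $f^\star_0\geq kw$.
\end{proof}

\subsection{Deterministic solutions}

We first show that the subroutine loses a constant factor in spread and nothing
in size.\footnote{%
  Layers of geometrically changing size also drive the local search methods for
  max-min allocation~\citep{annamalai,davies}.}

\begin{lemma}[Finding a spread set]
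  \label{lem:spread}
  Any set returned by Alg.~\ref{alg:spread} is a $\lambda/144$-spread subset of
  $\ground'$ of size $n$.
  The algorithm does not fail if $\ground'$ contains a $\lambda$-spread set of
  size $n$.
\end{lemma}
\begin{proof}
  The set $X$ is always independent.
  If it is returned, every $S\subseteq X$ satisfies
  \begin{align*}
    \frac{36}{\lambda}f(S)\geq g(S)\geq\sum_jg(S_j\mid Z_{>j})\geq\frac{|S|}4,
  \end{align*}
  which proves the first claim.

  Now let $I\subseteq\ground'$ be $\lambda$-spread of size $n$.
  Each iteration starts with $|X|<n$, so some $e\in I$ is not spanned by $X$.
  Since $g(e)=1$, we have $\ell(e)<\infty$, and line~\ref{line:stuck} never
  fails.
  It remains to show that $|X|\geq|Z|/2$ after each iteration, because
  $|Z|=2n$ after the last one.

  \emph{Few elements of $I$ have a high label.}
  Fix $j\geq1$ and let $U=\{e\in I:\ell(e)>j\}$.
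  Let $U'$ consist of $36$ new copies of each element of $U$.
  If $T\subseteq U'$ has $p$ underlying elements, then $36f(T)/\lambda\geq36p$
  and $|U'\setminus T|\geq36(|U|-p)$.
  Thus
  \begin{align*}
    36|U|\leq g(U')\leq g(Z_{\geq j})+g(U'\mid Z_{\geq j})
    \leq|Z_{\geq j}|+18|U|,
  \end{align*}
  and so $|U|\leq|Z_{\geq j}|/18$.

  \emph{Few copies in $X$ have a high label.}
  Let $r$ be the matroid rank function and let
  $F=X_{\leq j}\cup\{e\in\ground':\ell(e)\leq j\}$.
  We claim that at all times
  \begin{align}
    r(F\cup X_{>j})=r(F)+|X_{>j}|.
    \label{eq:invariant}
  \end{align}
  The values $\ell(e)$ never decrease, so the set underlying $F$ never grows.
  Shrinking $F$ or $X_{>j}$ preserves \eqref{eq:invariant}.
  When a copy with label above $j$ is about to be inserted, $X$ spans $F$ by the
  choice of $e$, but does not span the new copy.
  This insertion therefore preserves \eqref{eq:invariant} as well.

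  Just before such an insertion, \eqref{eq:invariant} gives
  $r(F)+|X_{>j}|=|X|\leq n-1$, and $r(F)\geq n-|U|$.
  Just after it, then, $|X_{>j}|\leq|Z_{\geq j}|/18$.
  No other step enlarges $X_{>j}$, so this bound always holds.

  \emph{Few copies are deleted.}
  Write $z_j=|Z_{\geq j}|$ and $D_j=Z_j\setminus X_j$.
  Taking the copies in order of insertion shows $g(D_j)\geq|D_j|/2$.
  The deletion rule and submodularity give $g(D_j)\leq z_{j+1}+|D_j|/4$.
  Hence $|D_j|\leq4z_{j+1}$, and
  \begin{align*}
    z_{j+1}=|X_{>j}|+\sum_{i>j}|D_i|
    \leq\frac{z_j}{18}+4\sum_{i\geq j+2}z_i.
  \end{align*}
  It follows by downward induction that $z_{j+1}\leq z_j/9$ for all $j\geq1$:
  this is trivial for large $j$, and the induction hypothesis bounds the last
  term by $z_{j+1}/2$.
  Finally $z_1\leq|X|+4\sum_{i\geq2}z_i\leq|X|+z_1/2$, as required.
\end{proof}

\begin{theorem}[Deterministic performance]
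  \label{thm:deterministic}
  The output of Alg.~\ref{alg:universal} satisfies
  \begin{align*}
    f_\alpha(\sol)\geq\frac{f^\star_\alpha}{5184\lceil\sqrt k\rceil}
    \qquad\text{for all }\alpha.
  \end{align*}
\end{theorem}
\begin{proof}
  We show that
  \begin{align}
    f_\alpha(\sol)\geq V_\alpha/216
    \qquad\text{and}\qquad
    f^\star_\alpha\leq24RV_\alpha.
    \label{eq:two}
  \end{align}

  For the first inequality, note that $u_{i+1}\geq3u_i$.
  By Lemma~\ref{lem:spread} and the union rule, the set
  $A^{(i)}\subseteq\sol$ is $u_i/(216R)$-spread.
  For $\alpha\leq\alpha_i$, at least $|J_i|-\alpha\geq\alpha_i+1-\alpha$ of its
  elements survive, so
  \begin{align*}
    f_\alpha(\sol)\geq\frac{u_i(\alpha_i+1-\alpha)}{216R}.
  \end{align*}
  If $J_i$ is long, at least $R$ of them survive, and
  $f_\alpha(\sol)\geq u_i/216$.
  If $J_i$ is heavy, then it and all later sets lie in $\ground(u_i)$, and one
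  survivor gives $f_\alpha(\sol)\geq u_i$.
  These cases cover all terms in the definition of $V_\alpha$.

  We prove the second inequality by downward induction, starting from
  $f^\star_k=0$.
  Let $v=f^\star_\alpha>0$ be attained by the basis $\opt$.
  Since $v$ is the value of an independent set, $f(e)\leq v\leq kf(e)$ for some
  $e$.
  Thus some $u\in\mathcal U$ has $v/(8R)<u\leq v/(4R)$.
  If $u<3V_{\alpha+1}$, or if a call for $u$ succeeds in round $\alpha$, then
  $u\leq3V_\alpha$ and we are done.
  Suppose therefore that both calls fail, and let $s$ be the floor at the start
  of the round.

  Let $D\subseteq\opt$ minimize $f(D)-u|D|/R$.
  Comparison with $\emptyset$ gives $f(D)\leq uk/R\leq v/4$.
  Comparison with supersets of $D$ shows that $I=\opt\setminus D$ is
  $u/R$-spread.
  By Lemma~\ref{lem:spread}, the two failures imply
  \begin{align*}
    |I\cap\ground(u)|\leq\alpha,\qquad|I\cap\ground(s)|<\alpha+R.
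  \end{align*}
  Let $H$ consist of the $\min\{\alpha,|I|\}$ elements of $I$ with the largest
  individual values.
  Every element of $I\setminus H$ has value below $u$, and fewer than $R$ of
  them have value at least $s$.
  Consequently
  \begin{align}
    f(T)\leq f(D)+Ru+s|T|\leq v/2+s|T|
    \qquad\text{for all }T\subseteq\opt\setminus H.
    \label{eq:light}
  \end{align}

  As $f(\opt\setminus H)\geq v$, this forces $s>0$.
  So $s=u_i$ for some $i$ with $\alpha_i>\alpha$, and $s\geq3V_{\alpha_i+1}$.
  By the induction hypothesis, there is $S\subseteq\opt$ of size $k-\alpha_i-1$
  with
  \begin{align*}
    f(S)\leq f^\star_{\alpha_i+1}\leq24RV_{\alpha_i+1}\leq8Rs.
  \end{align*}
  Choose $T\subseteq\opt\setminus(H\cup S)$ of size $\alpha_i+1-\alpha$.
  Then $|S\cup T|=k-\alpha$, so by \eqref{eq:light},
  \begin{align*}
    v\leq f(S)+f(T)\leq8Rs+v/2+s(\alpha_i+1-\alpha)\leq v/2+9RV_\alpha.
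  \end{align*}
  Hence $v\leq18RV_\alpha$, which establishes \eqref{eq:two}.
\end{proof}

\subsection{Random solutions}

\begin{theorem}[Randomized performance]
  \label{thm:random}
  Every instance has a random basis $A$ such that
  \begin{align*}
    \E f_\alpha(A)\geq\frac{f^\star_\alpha}{2080\ln(16K)}
    \qquad\text{for all }\alpha.
  \end{align*}
\end{theorem}

We may assume $f^\star_0>0$.
Let $\beta_1$ be the largest budget with a positive optimum.
For as long as one exists, let $\beta_{j+1}$ be the largest budget whose optimum
is at least $20f^\star_{\beta_j}$.
We call the indices $j$ \emph{levels} and put $v_j=f^\star_{\beta_j}/2$.
If $f^\star_\alpha>0$, the last level with $\beta_j\geq\alpha$ satisfies
$f^\star_\alpha<40v_j$.
So it is enough to obtain
\begin{align}
  \E f_{\beta_j}(A)\geq\frac{v_j}{52\ln(16K)}\qquad\text{for every level }j.
  \label{eq:goal}
\end{align}

Let $P(v)$ be the set of nonnegative vectors $y\in\mathbb R^\ground$ such that
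$y(S)\leq f(S)$ whenever $f(S)<v$.
This set is closed, convex and down-closed.
An independent set $I$ is $(\lambda,v)$-spread exactly when
$\lambda\one_I\in P(v)$.
If $y\in P(v)$ is supported on $A$ and has entries at most $\lambda$, then
\begin{align}
  f_\alpha(A)\geq\min\{v,\ y(\ground)-\lambda\alpha\}.
  \label{eq:certify}
\end{align}
A \emph{certificate} for level $j$ is a pair $(y,\lambda)$ in which
$y\in P(v_j)$ has independent support, has entries at most $\lambda$, and
satisfies $y(\ground)\geq\lambda\beta_j+v_j$.
We construct one by a truncated form of the water-filling that produces
lexicographically optimal polymatroid bases~\citep{fujishige}.

\begin{lemma}[Certificates]
  Every level $j$ has a certificate with $\lambda\leq v_j$.
\end{lemma}
\begin{proof}
  Drop the index $j$, let $\opt$ be an optimal basis for budget $\beta$, and put
  $m=k-\beta\geq1$.
  Call $S\subseteq\opt$ \emph{tight} if $y(S)=f(S)<v$.
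  Starting at $y=0$, raise at unit rate the coordinates of those elements of
  $\opt$ that lie in no tight set.
  Tight sets stay tight, and $y$ stays in $P(v)$.
  Stop at the first time $\lambda$ when either $\lambda=v$ or the tight sets
  cover at least $m$ elements.
  Then $D_0=\{e\in\opt:y_e<\lambda\}$ is a union of tight sets with $|D_0|<m$.
  If $\lambda=v$, we have $y(\ground)\geq\lambda(\beta+1)=\lambda\beta+v$.

  Otherwise, observe that any union $D$ of tight sets has $f(D)\leq y(D)$.
  This follows by induction, since for tight $S$ we have $f(D\cap S)<v$ and so
  \begin{align*}
    f(D\cup S)\leq f(D)+f(S)-f(D\cap S)\leq y(D)+y(S)-y(D\cap S).
  \end{align*}
  Add tight sets to $D_0$ one at a time to obtain a union $D$ and a tight set
  $S$ with $|D|<m\leq|D\cup S|$.
  Then $f(D\cup S)\geq2v$, and hence $y(D)\geq f(D)\geq2v-f(S)>v$.
  More than $\beta$ elements of $\opt$ lie outside $D$, and each has
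  $y_e=\lambda$.
\end{proof}

By compactness, we can fix for each level a certificate $(y^j,\lambda_j)$ with
\emph{the least possible} $\lambda_j$.
Then $0<\lambda_j\leq v_j$.
For $0<t\leq\lambda_j$, the set $I_j(t)=\{e:y^j_e\geq t\}$ is $(t,v_j)$-spread.
Define $h_j(t)=|I_j(t)|-\beta_j$ for these $t$, and $h_j(t)=0$ for
$t>\lambda_j$.
For $t\leq\lambda_j$,
\begin{align}
  \int_0^th_j=\sum_e\min\{y^j_e,t\}-t\beta_j.
  \label{eq:layers}
\end{align}
This is at least $v_j$ at $t=\lambda_j$ and, by minimality, less than $v_j$ for
smaller $t$.
As $h_j$ is a nonincreasing, left-continuous step function on $(0,\lambda_j]$,
we conclude that
\begin{align}
  h_j>0\ \text{on }(0,\lambda_j],\qquad
  \int_0^\infty h_j=v_j,\qquad
  t\,h_j(t)\leq v_j.
  \label{eq:h}
\end{align}

We would like to pick a random threshold $t$ and stack the sets $I_j(t)$.
When many levels share a threshold, however, the union rule loses a factor equal
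to their number.
The next lemma uses the minimality of $\lambda_j$ to reduce this loss to a
constant.

\begin{lemma}[Merging at a common threshold]
  \label{lem:merge}
  Let $t>0$, and let $L$ be a set of levels with $t\leq\lambda_j$ for all
  $j\in L$.
  There are sets $W^{(j)}$, $j\in L$, decreasing under inclusion as $j$ grows,
  such that $W^{(j)}$ is $(t/12,v_j)$-spread and $|W^{(j)}|\geq|I_j(t)|$.
\end{lemma}
\begin{proof}
  Scale $f$ so that $t=1$.
  Write $g=g_1$ and $n_j=|I_j(1)|$.
  Retain only those levels for which $n_j>n_i$ for all later $i\in L$.
  A discarded level can use the set of the next retained level.
  Renumber the retained levels $1,2,\dots$, so that $n_j$ is decreasing and
  $v_{j+1}\geq20v_j$.
  Let $E$ contain a copy with label $j$ of each element of $I_j(1)$.
  By \eqref{eq:g} and the definition of spread,
  \begin{align}
    f(S)\geq g(S)\geq\min\{|S|,v_j\}\qquad\text{for all }S\subseteq E_j.
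    \label{eq:local}
  \end{align}

  Fix an ordering of $E$ by decreasing label.
  Start with $D=\emptyset$, and let $X$ be the maximal independent subset of
  $E\setminus D$ chosen greedily in this order.
  While there are $j$ and $S\subseteq X_j$ with
  \begin{align}
    |S|\leq v_j\qquad\text{and}\qquad g(S\mid X_{\leq j-3})<|S|/4,
    \label{eq:ban}
  \end{align}
  add the \emph{batch} $S$ to $D$ and recompute $X$.
  Batches are nonempty, so the process ends.
  From now on $X$ and $D$ are the final sets.
  Deleting other copies never dislodges a greedy choice, so every copy that was
  ever chosen lies in $X\cup D$.
  The greedy order also gives
  \begin{align}
    |X_{\geq j}|\geq n_j-|D_j|.
    \label{eq:size}
  \end{align}

  \emph{Step 1: if $W\subseteq X$ and $|W_i|\leq v_i$ for all $i<j$, then $W$ is
  $(1/12,v_j)$-spread.}
  Let $S\subseteq W$ with $f(S)<v_j$.
  By \eqref{eq:local}, $|S_i|\leq v_i$ also holds for $i\geq j$.
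  Some residue class $C$ of labels modulo $3$ accounts for at least a third of
  $S$.
  Since no batch remains,
  \begin{align*}
    f(S)\geq g(S)\geq\sum_{i\in C}g(S_i\mid X_{\leq i-3})\geq|S|/12.
  \end{align*}

  \emph{Step 2: $g(X_{<j})\leq13v_j+|D_j|$.}
  Let $z$ attain the maximum in \eqref{eq:g} for $X_{<j}$, extended by zero.
  Both $z$ and, by Step~1, $\one_{X_{\geq j}}/12$ belong to $P(v_j)$.
  So does their convex combination $y=(z+\one_{X_{\geq j}})/13$.
  It is supported on $X$ and has entries at most $1/13<\lambda_j$.
  By minimality, $(y,1/13)$ is not a certificate, which means that
  \begin{align*}
    g(X_{<j})+|X_{\geq j}|<\beta_j+13v_j.
  \end{align*}
  Now use \eqref{eq:size} and the inequality $\beta_j<n_j$ from \eqref{eq:h}.

  \emph{Step 3: $|D_j|\leq v_{j-1}$, where $v_0=0$.}
  For $j\leq3$, \eqref{eq:local} rules out \eqref{eq:ban}, so $D_j=\emptyset$.
  For $j\geq4$, put $Z=X_{\leq j-3}\cup D_{\leq j-3}$.
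  Step~2 and induction give
  \begin{align*}
    g(Z)\leq13v_{j-2}+\sum_{i\leq j-2}|D_i|\leq14v_{j-2}.
  \end{align*}
  Each batch $S$ with label $j$ has $g(S\mid Z)<|S|/4$.
  Any union $U$ of such batches therefore satisfies
  \begin{align}
    \min\{|U|,v_j\}\leq g(U)\leq14v_{j-2}+|U|/4.
    \label{eq:batches}
  \end{align}
  If $|D_j|>v_j$, some such union has $v_j<|U|\leq2v_j$.
  Then \eqref{eq:batches} gives $v_j\leq28v_{j-2}$, which is false.
  So $|D_j|\leq v_j$, and \eqref{eq:batches} with $U=D_j$ yields
  $|D_j|\leq\frac{56}{3}v_{j-2}\leq v_{j-1}$.

  \emph{Step 4: the sets $W^{(j)}$.}
  Fix $Y\subseteq X$ with $|Y_i|=\min\{|X_i|,\lfloor v_i\rfloor\}$ for each $i$,
  and put $W^{(j)}=Y_{<j}\cup X_{\geq j}$.
  These sets are nested, and they have the required spread by Step~1.
  If $W^{(j)}=X$, its size is at least $n_1\geq n_j$ by \eqref{eq:size}.
  Otherwise let $i<j$ be the largest label with $Y_i\neq X_i$.
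  By \eqref{eq:size} and Step~3,
  \begin{align*}
    |W^{(j)}|\geq\lfloor v_i\rfloor+|X_{\geq i+1}|
    \geq\lfloor v_i\rfloor+n_{i+1}-|D_{i+1}|\geq n_{i+1}\geq n_j.
    &\qedhere
  \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
  Put $Q=16K$, $\sigma_1=0$, and $\sigma_j=\max_{i<j}\lambda_i$ for $j\geq2$.
  We split the integral $\int_0^\infty h_j=v_j$ at $2\sigma_j/Q$ and
  $2\sigma_j$.
  For $j=1$ only the high range is present.

  \emph{The low range contributes at most $v_j/2$.}
  Let $\sigma_j=\lambda_i$ with $i<j$.
  The independent set $I_i(\lambda_i)$ has more than $\beta_i$ elements, each of
  value at least $\min\{\lambda_i,v_i\}=\sigma_j$.
  By \eqref{eq:K},
  \begin{align*}
    \sigma_j(\beta_i-\beta_j)\leq Kf^\star_{\beta_j}=2Kv_j.
  \end{align*}
  Let $t=\min\{\lambda_j,2\sigma_j/Q\}$, so that
  $t(\beta_i-\beta_j)\leq v_j/4$.
  Apply \eqref{eq:certify}, with budget $\beta_i$, to $y^j$ truncated at $t$.
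  Using \eqref{eq:layers},
  \begin{align*}
    \frac{v_j}{10}\geq f^\star_{\beta_i}
    \geq\min\Bigl\{v_j,\ \int_0^th_j-t(\beta_i-\beta_j)\Bigr\}.
  \end{align*}
  It follows that
  \begin{align}
    \int_0^{2\sigma_j/Q}h_j=\int_0^th_j
    \leq\frac{v_j}{10}+\frac{v_j}4<\frac{v_j}2.
    \label{eq:low}
  \end{align}

  \emph{A random basis $A'$ collects the middle range.}
  Draw $\xi$ uniformly from $[0,1)$.
  For $j\geq2$, let $t_j$ be the largest point of the grid
  $\{Q^{\xi+p}:p\in\mathbb Z\}$ that is at most $2\sigma_j$.
  Then $t_j$ is nondecreasing in $j$ and has density $1/(t\ln Q)$ on
  $(2\sigma_j/Q,2\sigma_j]$.
  Call $j\geq2$ \emph{active} if $t_j\leq\lambda_j$.
  For each grid point $t$, apply Lemma~\ref{lem:merge} to the active levels with
  $t_j=t$.
  Let $A'$ be the stack of all the resulting sets $W^{(j)}$, listed by
  increasing $j$.

  Fix an active $j$.
  By nestedness, the union of the sets $W^{(i)}$ over active $i\geq j$ is a
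  union of at most one $(t/12,v_j)$-spread set for each grid point $t\geq t_j$.
  Since $Q\geq16$, the sum of $12/t$ over these points is less than $13/t_j$.
  By the union rule and \eqref{eq:stack}, $A'$ contains a $(t_j/13,v_j)$-spread
  set of size at least $|I_j(t_j)|$.
  Together with \eqref{eq:h}, this gives
  $f_{\beta_j}(A')\geq t_jh_j(t_j)/13$.
  The same inequality is trivial for inactive $j\geq2$.
  Taking expectations,\footnote{%
    For measurability, replace $A'$ by the first basis, in a fixed order, that
    satisfies all these inequalities.}
  \begin{align}
    \E f_{\beta_j}(A')\geq\frac1{13\ln Q}\int_{2\sigma_j/Q}^{2\sigma_j}h_j.
    \label{eq:middle}
  \end{align}

  \emph{A fixed basis $A''$ collects the high range.}
  Call $j$ a \emph{record} if $\lambda_j>2\sigma_j$.
  Let $A''$ be the stack of the sets $J_j=\{e:y^j_e>2\sigma_j\}$ over the
  records, listed by increasing $j$.
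  Fix a record $j$.
  The $p$th record $i$ after $j$ has $2\sigma_i\geq2^p\lambda_j$, so $J_i$ is
  $(2^p\lambda_j,v_j)$-spread.
  By the union rule, the part $B$ of the stack that is built from the later
  records is $(\lambda_j,v_j)$-spread.
  By \eqref{eq:stack}, $A''$ also contains a set $C\subseteq J_j\setminus B$
  with $|B|\geq|J_j\setminus C|$.

  Let $y$ equal $\lambda_j/2$ on $B$, equal $y^j/2$ on $C$, and vanish
  elsewhere.
  By convexity $y\in P(v_j)$.
  Its entries are at most $\lambda_j/2$, and
  \begin{align*}
    2y(\ground)-\lambda_j\beta_j
    \geq y^j(J_j)-\lambda_j\beta_j
    =2\sigma_j(|J_j|-\beta_j)+\int_{2\sigma_j}^{\lambda_j}h_j.
  \end{align*}
  Here $|J_j|\geq|I_j(\lambda_j)|>\beta_j$.
  So \eqref{eq:certify} and \eqref{eq:h} give
  \begin{align}
    f_{\beta_j}(A'')\geq\frac12\int_{2\sigma_j}^\infty h_j.
    \label{eq:high}
  \end{align}
  If $j$ is not a record, the right side is zero.

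  Let $A$ be $A'$ or $A''$ according to a fair coin.
  By \eqref{eq:low}, the integrals in \eqref{eq:middle} and \eqref{eq:high} sum
  to at least $v_j/2$.
  Hence $\E f_{\beta_j}(A)\geq v_j/(52\ln Q)$, which is \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

A planner who must commit to one set without knowing the number of removals
cannot improve on the curvature bound $1-\nu$ of the myopic rule, whatever
computation is available.
Better guarantees have to use something else.
Using the rank gives $\Theta(1/\sqrt k)$ in polynomial time.
Using randomness turns the factor $K$ into $\Theta(\log(2K))$.
By averaging, Theorem~\ref{thm:random} also shows that for any prior on
$\alpha$, some single basis has expected ratio of order at least $1/\log(2K)$.
The proof of Theorem~\ref{thm:upper}(c) supplies a prior for which this is
tight.

The constants above are large and have not been optimized.
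The distribution in Theorem~\ref{thm:random} is built from optimal solutions for
individual budgets, and we do not claim that it can be sampled efficiently.
Finally, the deterministic bounds are tight in $\nu$ and in $k$ separately, and
their joint dependence remains open.

\begin{thebibliography}{99}

\bibitem[Alghouass et~al.(2026)]{alghouass}
Y.~Alghouass, E.~Balkanski, V.~Goyal, and N.~Megow.
A consistency-robustness framework for robust optimization: Integrating
predictions into robust scheduling.
arXiv:2608.00848, 2026.

\bibitem[Annamalai et~al.(2015)]{annamalai}
C.~Annamalai, C.~Kalaitzis, and O.~Svensson.
Combinatorial algorithm for restricted max-min fair allocation.
In \emph{SODA}, 2015.

\bibitem[Bogunovic et~al.(2017)]{bogunovic}
I.~Bogunovic, S.~Mitrovi\'c, J.~Scarlett, and V.~Cevher.
Robust submodular maximization: A non-uniform partitioning approach.
In \emph{ICML}, 2017. arXiv:1706.04918.

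\bibitem[Corah(2021)]{corah}
M.~Corah.
A simple bound for resilient submodular maximization with curvature.
arXiv:2105.04793, 2021.

\bibitem[Davies et~al.(2020)]{davies}
S.~Davies, T.~Rothvoss, and Y.~Zhang.
A tale of Santa Claus, hypergraphs and matroids.
In \emph{SODA}, 2020.

\bibitem[Edmonds(1970)]{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87, 1970.

\bibitem[Fujishige(1980)]{fujishige}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Mathematics of Operations Research}, 5(2), 1980.

\bibitem[Hassin and Rubinstein(2002)]{hassin}
R.~Hassin and S.~Rubinstein.
Robust matchings.
\emph{SIAM Journal on Discrete Mathematics}, 15(4), 2002.

\bibitem[Kakimura and Makino(2013)]{kakimura}
N.~Kakimura and K.~Makino.
Robust independence systems.
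\emph{SIAM Journal on Discrete Mathematics}, 27(3), 2013.

\bibitem[Kobayashi and Takazawa(2017)]{kobayashi}
Y.~Kobayashi and K.~Takazawa.
Randomized strategies for cardinality robustness in the knapsack problem.
\emph{Theoretical Computer Science}, 699, 2017.

\bibitem[Matuschke et~al.(2018)]{matuschke}
J.~Matuschke, M.~Skutella, and J.~A. Soto.
Robust randomized matchings.
\emph{Mathematics of Operations Research}, 43(2), 2018.

\bibitem[Orlin et~al.(2016)]{orlin}
J.~B. Orlin, A.~S. Schulz, and R.~Udwani.
Robust monotone submodular function maximization.
In \emph{IPCO}, 2016. arXiv:1507.06616.

\bibitem[Schrijver(2000)]{schrijver}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial
time.
\emph{Journal of Combinatorial Theory, Series B}, 80(2), 2000.

\bibitem[Tzoumas et~al.(2018)]{tzoumas}
V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas.
Resilient non-submodular maximization over matroid constraints.
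arXiv:1804.01013, 2018.

\bibitem[Zhou et~al.(2019)]{zhou}
L.~Zhou, V.~Tzoumas, G.~J. Pappas, and P.~Tokekar.
Distributed attack-robust submodular maximization for multi-robot planning.
arXiv:1910.01208.

\end{thebibliography}

\end{document}
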